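# Componentwise mixed stability of the fast solution of totally positive Bernstein–Vandermonde linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Marco and Martínez for Bernstein–Vandermonde systems of degree $n$, with increasing nodes in $(0,1)$, is analyzed in the standard model of floating point arithmetic with unit roundoff $u$. It is shown that its rounding errors can be accounted for without perturbing the matrix. For every right-hand side, relative changes of size $O(n^2u)$ in the components of the data and of the computed solution make the system hold exactly. The bound does not depend on the nodes, and in this model its order is sharp. The same kind of stability is proved for the Björck–Pereyra algorithm with positive increasing nodes and, with a constant proportional to the depth, for repeated de Casteljau subdivision.

## 1. Introduction

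Interpolation in the *Bernstein basis* $B_k(x)=\binom nk x^k(1-x)^{n-k}$, $k=0,\dots,n$, at nodes $0<x_1<\dots<x_{n+1}<1$ leads to a linear system $Aa=b$. Its matrix $A=(B_{j-1}(x_i))$, the *Bernstein–Vandermonde matrix*, is strictly totally positive and ill conditioned. Marco and Martínez [14] solve the system in $O(n^2)$ operations through a bidiagonal factorization of $A^{-1}$. In their experiments the error follows the Chan–Foulser number [3] instead of the condition number. That number measures the sensitivity of $a$ to perturbations of $b$ alone, which suggests a question: *can the rounding errors be accounted for without perturbing $A$ at all?*

The purpose of this paper is to show that they can, component by component. We work in the standard model of floating point arithmetic, with the nodes and data given exactly and without overflow or underflow. We prove that, for every $b$, the computed solution $\hat a$ satisfies
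$$
A(\hat a+\Delta a)=b+\Delta b,\qquad |\Delta a|\le\omega|\hat a|,\qquad|\Delta b|\le\omega|b|,\tag{1.1}
$$
where $\omega=(1-u)^{-9(n+1)^2}-1\approx 9(n+1)^2u$. Absolute values and inequalities are understood componentwise. Nothing is assumed about the signs of $b$ or the condition number of $A$. In the terminology of [10], (1.1) is a *mixed forward-backward* error bound.

The existing analyses of bidiagonal solvers for totally positive systems lead to a forward bound and a residual bound,
$$
|\hat a-a|\le cu\,|A^{-1}||b|,\qquad |b-A\hat a|\le cu\,A|\hat a|,\tag{1.2}
$$
with $c$ depending on $n$. See [9, 10] for the Björck–Pereyra algorithm [1], [2] for Cauchy matrices, [5] for generalized Vandermonde matrices and [11] for general products of bidiagonal matrices. The errors in the factors of a Bernstein–Vandermonde matrix are studied in [15].

Both bounds (1.2) follow from (1.1), although not always with the best known $c$. Even together, they are much weaker than (1.1). In Example 6.1 they allow the answer $\hat a=-a$, whereas (1.1) gives the slope of the interpolant at the middle node to working precision. The earlier work closest in spirit is that of Dopico and Molera [6], which uses multiplicative perturbations of the matrix. Those perturbations are small in norm, not componentwise, and the method requires a rank-revealing decomposition, at a cost of $O(n^3)$. To our knowledge, (1.1) is new even for the Björck–Pereyra algorithm.

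Our proof has two ingredients. Rockafellar's decomposition into elementary vectors [17] reduces the problem to special vectors whose components are minors. These vectors are then controlled by a maximum principle for products of bidiagonal matrices. The function to which it applies is a real analogue of the one that Kenyon and Sheffield [12] obtain by integrating a Kasteleyn flow on a planar graph. We take that idea from their work and prove directly what we need.

Elementary vectors are considered in Section 2, and perturbations of bidiagonal factorizations in Section 3. Section 4 contains the error analysis of the algorithm. Section 5 gives an application to subdivision and root isolation, and Section 6 closes with some examples.

## 2. Basic results on elementary vectors and minors

For real vectors $v,w$ and $\varepsilon\ge0$ we write
$$
v\approx_\varepsilon w\quad\text{if}\quad v_i=e^{\theta_i}w_i\ \text{ with } |\theta_i|\le\varepsilon\ \text{ for all } i.
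$$
Such vectors have the same signs and the same zeros.

The *graph* of a real matrix $M$, not necessarily square, is the subspace $W(M)$ of all vectors $(y,My)$. For matrices of the same size we write $M\sim_\varepsilon M'$ if every vector of either graph is $\approx_\varepsilon$ to some vector of the other. Clearly
$$
M\sim_\varepsilon M',\quad M'\sim_{\varepsilon'}M''\quad\Longrightarrow\quad M\sim_{\varepsilon+\varepsilon'}M''.\tag{2.1}
$$

A nonzero vector of a subspace $W\subset\mathbb R^m$ is *elementary* if its support is minimal among the supports of nonzero vectors of $W$. Two elementary vectors with the same support are proportional. The following result is proved in [17].

**Theorem 2.1.** Every nonzero $v\in W$ is a sum of elementary vectors $c$ of $W$, each of which satisfies $c_iv_i>0$ whenever $c_i\ne0$.

**Corollary 2.2.** If every elementary vector of $W$ is $\approx_\varepsilon$ to a vector of a subspace $W'$, then so is every vector of $W$.

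**Proof.** Decompose $v$ as in Theorem 2.1. Replace each term by a corresponding vector of $W'$, and call the sum $v'$. If $v_i=0$, the $i$th component of every term vanishes, and so $v_i'=0$. Otherwise $v_i'/v_i$ is a convex combination of numbers in $[e^{-\varepsilon},e^{\varepsilon}]$. $\Box$

Let us describe the elementary vectors of a graph. The space $W(M)$ is the kernel of $H=[\,M\ \ {-I}\,]$. The maximal minors of $H$ are, up to fixed signs, the minors of $M$, including the empty minor $1$. The supports of the elementary vectors are the minimal dependent sets $C$ of columns of $H$.

Given such a set and $j\in C$, extend $C\setminus\{j\}$ to a basis of columns, and express column $j$ in this basis by Cramer's rule. This gives an elementary vector with support $C$ whose nonzero components are signed minors of $M$. Hence *matrices with the same vanishing minors have the same sets $C$, and for each $C$ the same list of signed minors gives an elementary vector for all of them.*

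**Theorem 2.3.** Let $M$ and $M'$ be real matrices of the same size.

(a) If $\det M'[\alpha|\beta]\approx_\varepsilon\det M[\alpha|\beta]$ for all minors, then $M\sim_\varepsilon M'$.

(b) If $M\sim_\varepsilon M'$, then $\det M'[\alpha|\beta]\approx_{2k\varepsilon}\det M[\alpha|\beta]$ for all minors of order $k$.

**Proof.** Part (a) follows from the preceding description and Corollary 2.2.

For (b) we use induction on $k$, the case $k=0$ being trivial. Let $\det M[\alpha|\beta]\neq0$, and choose $i\in\alpha$ and $j\in\beta$ with $\det M[\alpha\setminus i|\beta\setminus j]\ne0$. The vectors $y$ supported in $\beta$ for which $My$ vanishes on $\alpha\setminus i$ form a line. Its nonzero vectors satisfy
$$
\frac{(My)_i}{y_j}=\pm\frac{\det M[\alpha|\beta]}{\det M[\alpha\setminus i|\beta\setminus j]}.
$$
By induction the denominator is also nonzero for $M'$, so the same formula holds for $M'$. Since $\approx_\varepsilon$ preserves zeros, the two quotients are $\approx_{2\varepsilon}$. This proves the claim for the nonzero minors of $M$. Interchanging $M$ and $M'$ shows that the vanishing minors are the same. $\Box$

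Thus a perturbation of a matrix can be transferred to the two vectors, for all data, precisely when it causes small relative changes in all the minors. It is known that a nonnegative bidiagonal factorization determines all minors to high relative accuracy (see [13]). However, the multipliers computed in [14] carry errors of order $nu$, and a direct count based on Theorem 2.3 gives only $\varepsilon=O(n^3u)$. The next section provides the sharp order.

## 3. Perturbation of a bidiagonal factorization

By an *elementary factor* of order $N$ we mean a diagonal matrix with positive diagonal, or one of the matrices
$$
L_i(m)=I+m\,e_ie_{i-1}^T,\qquad U_i(m)=I+m\,e_{i-1}e_i^T\qquad(m>0,\ 2\le i\le N).
$$
Let $M=E_K\cdots E_1$ be a product of elementary factors. Given $y,z\in\mathbb R^N$, we put
$$
y(t)=E_t\cdots E_1y,\qquad z(t)=(E_K\cdots E_{t+1})^Tz,\qquad\psi(i,t)=\sum_{s=i}^N y_s(t)z_s(t),
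$$
for $0\le t\le K$ and $1\le i\le N+1$.

**Proposition 3.1.** The maximum and the minimum of $\psi$ are attained at points $(i,t)$ with $t\in\{0,K\}$.

**Proof.** Replacing $y$ by $-y$ shows that it suffices to consider the maximum. The factors are nonsingular, so by continuity we may assume that no component of any $y(t)$ or $z(t)$ is zero.

We have $y(t)=E_ty(t-1)$ and $z(t-1)=E_t^Tz(t)$. A diagonal factor changes no sign and no product $y_sz_s$. The factor $L_i(m)$ changes only $y_i$ and $z_{i-1}$, and the factor $U_i(m)$ changes only $y_{i-1}$ and $z_i$. In particular:

$(*)$ For each $s$, at most one of $y_s$ and $z_s$ changes sign in any one step.

Both $L_i(m)$ and $U_i(m)$ preserve the sum $y_{i-1}z_{i-1}+y_iz_i$. Hence they change only $\psi(i,\cdot)$, and
$$
\psi(i,t)-\psi(i,t-1)=\begin{cases}\ \ \,m\,y_{i-1}z_i&\text{if }E_t=L_i(m),\\-m\,y_iz_{i-1}&\text{if }E_t=U_i(m).\end{cases}\tag{3.1}
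$$
The components on the right have the same values at $t-1$ and at $t$.

Suppose that the maximum is not attained for $t\in\{0,K\}$. Choose $i$ and a maximal interval $[t_1,t_2]$ on which $\psi(i,\cdot)$ equals the maximum. Then $0<t_1\le t_2<K$. Also $2\le i\le N$, because $\psi(1,\cdot)$ and $\psi(N+1,\cdot)$ are constant. Throughout the interval,
$$
y_iz_i=\psi(i,t)-\psi(i+1,t)>0,\qquad y_{i-1}z_{i-1}=\psi(i-1,t)-\psi(i,t)<0.
$$

By $(*)$, each of $y_{i-1},y_i,z_{i-1},z_i$ keeps its sign on $[t_1,t_2]$. The product of the four is negative, so $y_{i-1}z_i$ and $-y_iz_{i-1}$ have one common sign on the whole interval. By (3.1), the increments of $\psi(i,\cdot)$ at steps $t_1$ and $t_2+1$, which are nonzero, both have this sign. This is a contradiction, since the first is positive and the second is negative. $\Box$

The error analysis rests on the next theorem. In case (b), the bound does not depend on how many factors are changed.

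**Theorem 3.2.** Let $M'$ be obtained from a product $M=E_K\cdots E_1$ of elementary factors by one of the following changes.

(a) One diagonal entry of one diagonal factor is multiplied by $e^\delta$.

(b) For a fixed $i$, the parameters of all the factors of type $L_i$ among $E_{t_1+1},\dots,E_{t_2}$ are multiplied by $e^\delta$, where this range contains no factor of type $U_i$. The roles of $L_i$ and $U_i$ may be interchanged.

Then $M\sim_{|\delta|/2}M'$.

**Proof.** Let $M(\tau)$ be the matrix obtained with $\tau$ in place of $\delta$, and let a dot denote $d/d\tau$. For any $y,z$, form $\psi$ from the factors of $M(\tau)$. In case (a), if the entry is the $s$th diagonal entry of $E_t$, then
$$
z^T\dot My=y_s(t)z_s(t)=\psi(s,t)-\psi(s+1,t).
$$
In case (b), the product rule and (3.1) give a telescoping sum:
$$
z^T\dot My=\pm\big(\psi(i,t_2)-\psi(i,t_1)\big).
$$
In both cases,
$$
|z^T\dot My|\le\max\psi-\min\psi.\tag{3.2}
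$$

Each minor of an elementary factor is either identically zero or a product of positive entries. By the Cauchy–Binet formula, the set of vanishing minors of $M(\tau)$ does not depend on $\tau$. Let $C$ be the support of an elementary vector of $W(M)$. By Section 2, there is an elementary vector
$$
c(\tau)=(y,M(\tau)y)
$$
with support $C$ for every $\tau$, where $y$ depends smoothly on $\tau$.

Fix $\tau$ and distinct indices $j,k\in C$. Write $W=W(M(\tau))$, and let $\mathbb R^C$ be the space of vectors supported in $C$. The vector $e_j/c_j-e_k/c_k$ is orthogonal to $W\cap\mathbb R^C=\operatorname{span}\{c\}$, and so it belongs to $W^\perp+(\mathbb R^C)^\perp$. Therefore it agrees on $C$ with some vector
$$
w=(-M(\tau)^Tz,\ z)\in W^\perp.
$$
The derivative $\dot c=(\dot y,M\dot y)+(0,\dot My)$ is supported in $C$. Hence
$$
\frac{\dot c_j}{c_j}-\frac{\dot c_k}{c_k}=w^T\dot c=z^T\dot My.\tag{3.3}
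$$

The product $w_sc_s$ equals $1$ for $s=j$, equals $-1$ for $s=k$, and vanishes otherwise. For these $y$ and $z$, the values $\psi(\cdot,0)$ are the tail sums of $-w_sc_s$ within the first $N$ coordinates. The values $\psi(\cdot,K)$ are the tail sums of $w_sc_s$ within the last $N$ coordinates. Whether $j$ and $k$ lie in the same half or in different halves, these values all belong to $\{0,1\}$ or all belong to $\{0,-1\}$. Proposition 3.1 gives $\max\psi-\min\psi\le1$, and so (3.3) has absolute value at most $1$ by (3.2).

Integrating from $0$ to $\delta$, we find that the numbers $\log(c_j(\delta)/c_j(0))$, $j\in C$, lie in an interval of length $|\delta|$. Thus a positive multiple of $c(\delta)$ is $\approx_{|\delta|/2}c(0)$. Corollary 2.2, applied in both directions, completes the proof. $\Box$

The case $N=1$ shows that the constant $1/2$ cannot be reduced.

## 4. Error analysis of the algorithm

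We use the standard model [10]
$$
fl(r\circ s)=(r\circ s)(1+\delta),\qquad|\delta|\le u<1,\qquad\circ\in\{+,-,\times,/\},\tag{4.1}
$$
which excludes overflow and underflow. The nodes, the data and the integers up to $n+1$ are assumed to be represented exactly, and powers are computed by multiplications.

A *rounding factor* is a number $(1+\delta)^{\pm1}$ with $|\delta|\le u$. It has the form $e^\theta$ with
$$
|\theta|\le\bar u:=-\log(1-u)=u+O(u^2).
$$
We also put $J=\operatorname{diag}(1,-1,1,\dots)$.

**Proposition 4.1.** Suppose that an algorithm transforms $b$ into $Xb$ by a sequence of assignments
$$
y_i\leftarrow y_i-m\,y_{i\pm1}\qquad\text{or}\qquad y_i\leftarrow y_i/m
$$
with positive parameters $m$. Suppose that each parameter is available up to a product of rounding factors. Let $R$ be the total number of rounding factors, those of a parameter being counted each time it is used. Then the computed vector $\hat a$ satisfies
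$$
\tilde a=X\tilde b\qquad\text{for some}\quad\tilde a\approx_\varepsilon\hat a,\quad\tilde b\approx_\varepsilon b,\qquad\varepsilon=R\bar u/2.
$$

**Proof.** The matrix $JXJ$ is a product of elementary factors, into which identity factors may be inserted freely. With the rounding factors fixed at the values they take in the computation, we have $\hat a=\hat Xb$ for a matrix $\hat X$.

A rounding factor in a term $m\,y_{i\pm1}$ is a change of type (b) affecting a single factor. A rounding factor in the subtraction, in a division or in a divisor is a change of type (a). Theorem 3.2 and (2.1) give $J\hat XJ\sim_\varepsilon JXJ$. Changing signs of coordinates does not affect this relation, so $\hat X\sim_\varepsilon X$. It remains to apply this to $(b,\hat a)\in W(\hat X)$. $\Box$

**Corollary 4.2.** The conclusion of Proposition 4.1 holds, with $X$ the inverse of the coefficient matrix, in the following cases.

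(a) The Björck–Pereyra algorithm for the Vandermonde matrix with nodes $0<x_1<\dots<x_{n+1}$, with $\varepsilon=\frac54n(n+1)\bar u$.

(b) The solution of a nonsingular totally positive system of order $n+1$ from the exactly given multipliers and pivots of its Neville elimination, with $\varepsilon=(n+1)^2\bar u$.

**Proof.** In (a) there are $n(n+1)/2$ steps $y_i\leftarrow(y_i-y_{i-1})/(x_i-x_{i-k})$, with three rounding factors each. There are as many steps $y_i\leftarrow y_i-x_ky_{i+1}$, with two each.

In (b) the inverse has the factorization (4.2) below, with nonnegative multipliers and positive pivots [8]. We omit the steps with a zero multiplier. Then $R\le2n(n+1)+n+1$. $\Box$

Let us now recall the algorithm of [14]. It is based on
$$
A^{-1}=G_1\cdots G_nD^{-1}F_n\cdots F_1.\tag{4.2}
$$
Here $D=\operatorname{diag}(p_{i,i})$, and $F_j$ and $G_j^T$ are unit lower bidiagonal. Their $(i,i-1)$ entries are $-m_{i,j}$ and $-\tilde m_{i,j}$ respectively for $i>j$, and zero for $i\le j$.

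The first stage computes the multipliers, for $1\le j<i\le n+1$, from
$$
m_{i,j}=(1-x_{i-j})\,\mu_{i,j},\qquad\tilde m_{i,j}=\frac{n-i+2}{i-1}\cdot\frac{x_j}{1-x_j},
$$
$$
\mu_{i,1}=\frac{(1-x_i)^n}{(1-x_{i-1})^{n+1}},\qquad\mu_{i,j+1}=\frac{(1-x_{i-1})(x_i-x_{i-j})}{(1-x_i)(x_{i-1}-x_{i-j-1})}\,\mu_{i,j}\quad(j\le i-2).\tag{4.3}
$$
It computes the pivots from $q_1=1$, $p_{1,1}=(1-x_1)^n$ and, for $1\le i\le n$,
$$
q_{i+1}=\frac{n-i+1}{i(1-x_i)}\,q_i,\qquad p_{i+1,i+1}=q_{i+1}(1-x_{i+1})^{n-i}\prod_{k\le i}(x_{i+1}-x_k).
$$
The second stage applies the factors in (4.2) to $b$, from right to left.

**Theorem 4.3.** Let $0<x_1<\dots<x_{n+1}<1$, let $b$ be arbitrary, and let $\hat a$ be computed by this algorithm under the model (4.1). Then there are vectors $\tilde a,\tilde b$ such that
$$
A\tilde a=\tilde b,\qquad\tilde a\approx_\varepsilon\hat a,\qquad\tilde b\approx_\varepsilon b,\tag{4.4}
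$$
with $\varepsilon=9(n+1)^2\bar u$. The same holds for the dual system $A^Ta=b$, solved by transposing (4.2).

Conversely, for any such nodes and $b=e_1$, the model allows rounding errors for which (4.4) is impossible with $\varepsilon<n(n-1)\bar u/4$.

**Proof.** Multiplication by $F_j$ consists of the assignments $y_i\leftarrow y_i-m_{i,j}y_{i-1}$, in decreasing order of $i$. Multiplication by $G_j$ consists of the assignments $y_{i-1}\leftarrow y_{i-1}-\tilde m_{i,j}y_i$, in increasing order of $i$. Thus $JA^{-1}J$ is a product of elementary factors. Those of type $L_i$ have the parameters $m_{i,1},\dots,m_{i,i-1}$, in this order, and all of them act before any factor of type $U_i$.

The first stage subtracts only initial data, so each computed parameter is the exact one times a product of rounding factors. A rounding factor introduced in forming $\mu_{i,j}$ is inherited by exactly the multipliers $m_{i,j},\dots,m_{i,i-1}$. It is therefore a *single* change of type (b), and needs to be counted only once.

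We count every other rounding factor separately for each parameter that it affects. A power $(1-x_i)^k$ with $k\ge1$ carries at most $2k-1$ rounding factors. Consequently $p_{1,1}$ carries at most $2n$, and $p_{i+1,i+1}$ at most $4i+2(n-i)+2i+2$. The complete count is given in Table 1.

| Source | Rounding factors, at most | Type of change |
|---|---|---|
| initial values $\mu_{i,1}$ | $n(4n+1)$ | (b) |
| updates in (4.3) | $8\cdot n(n-1)/2$ | (b) |
| $m_{i,j}$ from $\mu_{i,j}$ | $2\cdot n(n+1)/2$ | (b) |
| $\tilde m_{i,j}$ | $4\cdot n(n+1)/2$ | (b) |
| pivots | $4n^2+6n$ | (a) |
| second stage | $2n(n+1)+n+1$ | (a), (b) |

*Table 1. The rounding errors of the algorithm as changes in the sense of Theorem 3.2.*

The total is $17n^2+9n+1\le18(n+1)^2$. As in Proposition 4.1, Theorem 3.2 and (2.1) give (4.4). For the dual system, the order of the factors is reversed and the types $L_i$ and $U_i$ are interchanged, so the same count applies.

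Now let $b=e_1$. The last component of the solution is
$$
(-1)^n\,m_{2,1}m_{3,2}\cdots m_{n+1,n}\,/\,p_{n+1,n+1}.
$$
Give the final multiplication of each update in (4.3) the error $\delta=-u$, and let all other operations be exact. Since $m_{i,i-1}$ depends on $i-2$ updates, this component is multiplied by $e^{-n(n-1)\bar u/2}$. On the other hand, (4.4) forces $\tilde b=e^\theta e_1$ with $|\theta|\le\varepsilon$, and hence $\hat a\approx_{2\varepsilon}A^{-1}e_1$. Therefore $2\varepsilon\ge n(n-1)\bar u/2$. $\Box$

With $\omega=e^\varepsilon-1$, Theorem 4.3 gives (1.1). It also bounds the error in every linear functional of the solution.

**Corollary 4.4.** Under the hypotheses of Theorem 4.3, let $a=A^{-1}b$. For every $g\in\mathbb R^{n+1}$,
$$
|g^T(\hat a-a)|\le\omega\left(|g|^T|\hat a|+|A^{-T}g|^T|b|\right).\tag{4.5}
$$
Moreover, both bounds (1.2) hold with $e^{2\varepsilon}-1$ in place of $cu$, and
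$$
\|\hat a-a\|_2\le(e^{2\varepsilon}-1)\,\|A^{-1}\|_2\|b\|_2.\tag{4.6}
$$

**Proof.** By (1.1), $\hat a-a=A^{-1}\Delta b-\Delta a$, which gives (4.5). We also have $|\Delta a|\le\omega|\tilde a|$, where $\tilde a=A^{-1}\tilde b$ and $|\tilde b|\le e^\varepsilon|b|$. Since $\omega(1+e^\varepsilon)=e^{2\varepsilon}-1$, the forward bound and (4.6) follow. The residual bound follows in the same way from $b-A\hat a=A\Delta a-\Delta b$ and $|\Delta b|\le\omega|A\tilde a|$. $\Box$

The Chan–Foulser number is an upper bound for $\|A^{-1}\|_2\|b\|_2/\|a\|_2$ [3]. So (4.6) accounts for the experiments of [14], as the analogous bound does for Cauchy matrices in [2].

The bound (4.5) gives more. Let $P$ and $\hat P$ be the polynomials with Bernstein coefficients $a$ and $\hat a$. For $g=(B_k(x))_k$, the components of $A^{-T}g$ are the values at $x$ of the Lagrange polynomials. If $\Lambda$ is the Lebesgue constant of the nodes on $[0,1]$, we obtain
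$$
\max_{[0,1]}|\hat P-P|\le\omega\left(\|\hat a\|_\infty+\Lambda\|b\|_\infty\right).
$$
The two terms correspond to rounding the coefficients and to rounding the data. The residual bound in (1.2) gives instead the product $\Lambda\|\hat a\|_\infty$.

## 5. An application to subdivision

A polynomial in Bernstein form is commonly processed by subdivision. Let $c_0^0,\dots,c_n^0$ be its coefficients on an interval, and let $s\in(0,1)$. The de Casteljau algorithm forms
$$
c_j^r=(1-s)\,c_j^{r-1}+s\,c_{j+1}^{r-1},\qquad1\le r\le n,\quad0\le j\le n-r.\tag{5.1}
$$
When the interval is divided in the ratio $s:(1-s)$, the coefficients on the two parts are $c_0^0,c_0^1,\dots,c_0^n$ and $c_0^n,c_1^{n-1},\dots,c_n^0$.

Backward error bounds for a single value computed by (5.1) are well known (see the survey [4]). They provide a different perturbed polynomial for each value. Theorem 2.3 provides one polynomial for all the final values together.

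**Theorem 5.1.** Starting from Bernstein coefficients $c\in\mathbb R^{n+1}$ on $[0,1]$, apply (5.1) recursively under the model (4.1), to depth at most $d$. The intervals to be divided and the exactly represented parameters $s\in(0,1)$ may be chosen according to the computed values. Put $\varepsilon=3dn(n+1)\bar u$.

Then there is a polynomial $\tilde P$, with Bernstein coefficients $\tilde c\approx_\varepsilon c$ on $[0,1]$, whose exact coefficients on every final interval are $\approx_\varepsilon$ to the computed ones.

**Proof.** Fix the choices and the rounding errors of the computation. After step $r$ of (5.1), keep the list
$$
c_0^0,\dots,c_0^{r-1},\ \ c_0^r,\dots,c_{n-r}^r,\ \ c_{n-r+1}^{r-1},\dots,c_n^0.
$$
Join the lists of all the current intervals from left to right, writing the value at a common endpoint only once. Perform the subdivisions of equal depth simultaneously. The exact final list is then $Mc$, where $M$ has $n+1$ columns and is a product of at most $dn$ rectangular nonnegative matrices $S$.

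Each row of such an $S$ copies one entry or combines two consecutive entries, and
$$
S_{ij}S_{i'j'}=0\qquad\text{whenever } i<i'\text{ and }j>j'.
$$
Hence the determinant of any square submatrix of $S$ is the product of its diagonal entries.

The computed list is $\hat Mc$, where $\hat M$ is obtained by multiplying each entry of each $S$ by at most three rounding factors. By the Cauchy–Binet formula, a minor of order $k$ of $M$ is a sum of nonnegative products of at most $kdn$ entries. Since $k\le n+1$, corresponding minors of $M$ and $\hat M$ are $\approx_\varepsilon$. Theorem 2.3(a), applied to $(c,\hat Mc)$, completes the proof. $\Box$

In particular, every computed sign on the final intervals is exact for $\tilde P$. We combine this with Descartes' rule in the Bernstein basis [16]. For a nonzero polynomial, the number of zeros in an open interval, counted with multiplicity, is at most the number of sign changes of its coefficients on that interval, and has the same parity.

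**Corollary 5.2.** In Theorem 5.1, suppose that $c\ne0$ and that the computed coefficients have at most one sign change on each final interval. Then the zeros of $\tilde P$ in $[0,1]$ are exactly the following:

- one simple zero inside each final interval with one computed sign change;
- the endpoints of final intervals at which the computed coefficient is zero.

Thus root isolation by subdivision, run in ordinary floating point arithmetic, is componentwise backward stable whenever it stops, with a constant proportional to the depth reached. No sign has to be certified. The methods with approximate coefficients in [7, 16] have a different aim: they keep track of the errors and increase the precision in order to isolate the zeros of the original polynomial.

## 6. Examples and final remarks

The first two examples compare (1.1) with the bounds (1.2).

**Example 6.1.** Let $n=2$, with nodes $\frac12-h,\ \frac12,\ \frac12+h$ and data $b=(-2h,0,2h)^T$. The interpolant is $P(x)=2x-1$, and $a=(-1,0,1)^T$. A direct calculation gives
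$$
|A^{-1}||b|=\frac1{2h}(1,1,1)^T,\qquad A|a|\ge\frac12(1,1,1)^T.
$$
The vector $-a$ therefore satisfies both inequalities (1.2) with $cu=8h$. When $h$ is of the order of $u$, bounds of that form do not exclude the answer $-P$.

Now take $g=(-1,0,1)^T$, so that $g^Ta=P'(\frac12)$ and $A^{-T}g=g/(2h)$. Corollary 4.4 gives
$$
\left|\hat P'(\tfrac12)-2\right|\le\omega\left(4+\frac{e^{2\varepsilon}-1}{h}\right).
$$
This is $O(u)$ uniformly for $u\le h<\frac12$.

**Example 6.2.** Let $\sigma_1\ge\dots\ge\sigma_{n+1}$ be the singular values of $A$, with right singular vectors $v_k$. As in the experiments of [14], let $b$ be the $k$th left singular vector, so that $a=v_k/\sigma_k$. From (4.5),
$$
\frac{|v_k^T(\hat a-a)|}{\|a\|_2}\le\omega\left(1+\frac{\|\hat a\|_2}{\|a\|_2}\right).
$$
When $\|\hat a\|_2$ is close to $\|a\|_2$, the amplification factor is about $2$. Taking norms in (1.2) gives the factor $\min(\sigma_k/\sigma_{n+1},\ \sigma_1/\sigma_k)$ instead. For $k=12$ in Example 5.4 of [14], the figures reported there make this about $3\cdot10^4$.

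The last example shows that (1.1) can be lost merely by storing $A$ or $A^{-1}$ with relative errors $u$ in the entries.

**Example 6.3.** Let $\rho$ be the Perron root of the positive matrix $|A^{-1}|A$, and let $v>0$ be a corresponding eigenvector. Recall that $A^{-1}=J|A^{-1}|J$.

First take $b=Av$ and multiply it exactly by $A^{-1}+u|A^{-1}|$. The result is $\hat a=(1+u\rho)v$. Since $A$ and $v$ are positive, (4.4) requires
$$
e^{2\varepsilon}\ge1+u\rho.\tag{6.1}
$$

Next take $b=AJv=JAv/\rho$. The system $(A+uJAJ)\hat a=b$ has the solution $\hat a=Jv/(1+u\rho)$. Since $b$ alternates in sign, $\tilde b\approx_\varepsilon b$ implies $A^{-1}\tilde b\approx_\varepsilon Jv$. So (4.4) again requires (6.1).

For the nodes $x_i=i/(n+2)$ of Table 1 of [14], the number $\rho$ is exponentially large. Each row of $A$ is a binomial distribution whose mode lies on the diagonal, so $A\ge I/(n+1)$. Hence $\rho$ is at least the spectral radius of $A^{-1}$ divided by $n+1$.

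Index the components by $k=0,\dots,n$. For $0\le j\le n$, the matrix $A$ maps the values of $k(k-1)\cdots(k-j+1)$ to those of
$$
\frac{n(n-1)\cdots(n-j+1)}{(n+2)^j}\,(k+1)^j.
$$
So $A$ is triangular in a basis of polynomials in $k$ ordered by degree, and $n!/(n+2)^n$ is one of its eigenvalues. Therefore
$$
\rho\ge\frac{(n+2)^n}{(n+1)!},
$$
which is of order $e^n/n^{3/2}$. For the same matrices, the algorithm of [14] has $\varepsilon\le9(n+1)^2\bar u$.

Finally, the positivity of the parameters in Proposition 4.1 cannot be dropped. The assignments $y_2\leftarrow y_2-my_1$ and $y_1\leftarrow y_1+m^{-1}y_2$ send every multiple of $e_1$ to a vector whose first component is zero. A single rounding error in a multiplication makes that component nonzero, and then no finite $\varepsilon$ is possible.
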